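\documentclass{article}
\usepackage[authoryear]{natbib}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Del}{\mathrm{Delete}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\begin{document}
\title{Individual Regret in Nonstochastic Multi-Armed Bandits\\ with Local Collisions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study agents on a graph who face a common nonstochastic bandit problem with $K$ actions and $T$ steps. Neighbors can exchange messages, but they collide when they choose the same action. For every graph whose closed neighborhoods $\cN(v)$ have size at most $K$, we show that each agent $v$ can match the average loss of the $h(v)$ best actions, up to an expected regret of $\tO\big(\sqrt{KT/h(v)}+K\big)$. Here $h(v)\le|\cN(v)|$ is a local parameter, which equals $|\cN(v)|$ on regular graphs and is at least $|\cN(v)|/5$ on unit disk graphs. For $T\ge K^2$ this is, up to logarithmic factors, the best guarantee that a central controller could give to an isolated clique of $h(v)$ agents. Each agent initially knows only its neighbors, and the bound does not depend on the size of the network. The main tool is a distributed algorithm that, after a one-time setup, samples a proper coloring with prescribed marginals in a logarithmic number of rounds.
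\end{abstract}

\section{Introduction}\label{sec:intro}

In the nonstochastic multi-armed bandit (MAB) problem, an agent repeatedly picks one of $K$ actions and sees only the loss of its pick. The losses are arbitrary, and after $T$ steps the agent is compared with the best single action. For an agent that is on its own, the optimal regret is of order $\sqrt{KT}$ \citep{auer2002,audibert2014}.

Agents that face the same losses can affect each other in two opposite ways. In the \emph{cooperative} model, they share observations over a graph $G$. \citet{cesa2019} showed that $N$ agents can obtain an average regret of $\tO\big(\sqrt{(1+\alpha(G)K/N)T}\big)$, where $\alpha(G)$ is the independence number. \citet{baron2019} strengthened this to an individual guarantee: every agent $v$ has regret $\tO\big(\sqrt{(1+K/|\cN(v)|)T}\big)$, where $\cN(v)$ consists of $v$ and its neighbors. In the \emph{multi-player} model, the actions are resources, and agents that choose the same one collide and get nothing. The nonstochastic results for that model assume that any two agents can collide \citep{alatur2020,bubeck2020,gan2026}.

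In radio channel selection, the standard motivation for collisions, both effects are present and both are local. A device can hear the same devices that can jam it, while distant devices reuse a channel freely. A network may therefore have millions of devices and only a few dozen channels. We study this situation, in which one graph describes both who can communicate and who can collide. We ask what can be promised to \textbf{each individual agent} when the agents know nothing about the network beyond their own neighbors, not even its size.

The best action can no longer be promised to everyone. In a clique of $k$ agents, the best fixed allocation gives the average agent the average loss of the $k$ best actions. We call this the \emph{fair share of order $k$}. A central controller attains it with a regret of $O(\sqrt{KT/k})$ per agent, by running a semi-bandit algorithm \citep{audibert2014} and dealing out the chosen actions at random.

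Our main contribution is that the same guarantee holds in every network, with no controller. We define a local parameter $h(v)\le|\cN(v)|$, the \emph{height} of $v$. Assuming that no neighborhood is larger than $K$ and that $T\ge K^2$, we show that every agent $v$ obtains its fair share of order $h(v)$ up to an expected regret of
\[
\tO\left(\sqrt{\frac{K}{h(v)}T}\right).
\]
The hidden factors are logarithmic in $K$ and $T$, and \textbf{there is no dependence on $N$} (Theorem~\ref{thm:main}). In particular, the bound holds against the fair share of order $|\cN(v)|$, which is a weaker benchmark. On regular graphs and on unit disk graphs we have $h(v)=\Theta(|\cN(v)|)$, so the rate is that of \citet{baron2019}. On every graph, its average over the agents is at most the rate of \citet{cesa2019}.

Two natural approaches do not give such a result. If all the agents shared one ranking of the actions, they could color the graph and hand out actions by color. However, agreeing on a ranking takes time proportional to the diameter. Cutting the graph into small components only moves the problem to the edges between components, and in an expander these are a constant fraction of all edges. Alternatively, each agent could name a list of good actions, and the network could compute a proper coloring from the lists. But a learner only certifies that its list is good \emph{on average}. A coloring that steers an agent toward the worse part of its list, even by a small constant bias, can cause linear regret.

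Our algorithm has two parts. The first is a sampler. Each agent $v$ names any distribution whose probabilities are at most $1/h(v)$, and the agents draw actions from these distributions so that no neighbors collide. A sequential procedure does this exactly. We show that the procedure is a contraction in a suitable weighted norm, so after a one-time setup it can be run in parallel, with error $\delta$ per agent, in $O(\ln(K/\delta))$ rounds. The second part supplies information. An agent that must track the best $h(v)$ actions learns little from a neighbor that only uses the best two. The height is defined to solve this problem: it is large only if $v$ has neighbors at all the levels below it, and these are the neighbors whose observations $v$ needs. We show that every agent is close to a group of such observers, which we call a \emph{ladder}, whose samples are weakly correlated and can all be directed by one learner.

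We also prove that the rate is optimal on cliques, up to logarithmic factors. The benchmark cannot be improved much either. Even on regular bipartite graphs, lowering its order by a logarithmic factor makes a dependence on $N$ unavoidable. Finally, when each agent has its own adversarial losses, the sampler gives every agent its own fair share up to a regret of $\tO(\sqrt{KT})$.

Section~\ref{sec:prelim} contains the model and the definition of the height. The policy appears in Section~\ref{sec:policy}, and the setup that it needs in Section~\ref{sec:setup}. We prove the upper and lower bounds in Section~\ref{sec:analysis}, and list open questions in Section~\ref{sec:conclusions}.

\subsection{Additional related works}

The closest work is that of \citet{baron2019}. We take from it the goal of a local guarantee for each agent, and the idea of centers that learn on behalf of nearby agents. When the graph is unknown, their agents need an upper bound on $N$, and they ask whether any dependence on $N$ is required. Theorems~\ref{thm:main} and~\ref{thm:local} address this question in the model with collisions. Individual regret without collisions was studied further by \citet{yi2023}, who allow delays on the edges, and by \citet{barnea2024} for stochastic losses.

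Multi-player bandits are surveyed by \citet{boursier2024}. For stochastic losses on a clique, sharing the best actions equally goes back to \citet{liu2010}, and max-min fairness was studied by \citet{bistritz2020}. For nonstochastic losses on a clique, \citet{alatur2020} obtained regret of order $T^{2/3}$, \citet{bubeck2020} obtained $\sqrt T$ for two players, and \citet{gan2026} obtained a total regret of $\tO(N^{3/2}\sqrt{KT})$ for $N<K$ players. These works allow no messages, so their difficulty is different from ours. Bandits with spatial reuse were studied in a stochastic model by \citet{zhou2014} and empirically by \citet{wilhelmi2019}. We are not aware of an earlier individual regret bound for nonstochastic losses on a general interference graph.

Our sampler builds on a result of \citet[Section~5]{cambie2023}: if each vertex $v$ has a list of at least $|\cN(v)|$ colors, then there is a random proper coloring in which every vertex is uniform on its list. Their induction colors a vertex with a longest list first, and our sequential procedure follows the same idea. We add the reduction of the list size to $h(v)$ and, more importantly, the fast distributed implementation. Parallelizing a sequential random process by iterating it with fixed randomness was done for Glauber dynamics by \citet{liuyin2022}. The couplings that we use inside the iteration are those of \citet{broder1997} and \citet{kleinberg2002}. The recursion that defines the height is a familiar necessary condition for first-fit coloring to use a given color (compare \citealp{hedetniemi1982}).

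On the learning side we use three standard tools: the log-barrier regularizer (see, e.g., \citealp{weiluo2018}), implicit exploration \citep{kocak2014}, and interleaved copies of a learner to absorb a delay \citep{weinberger2002}.

\section{Preliminaries}\label{sec:prelim}

Let $A=\{1,\dots,K\}$ be the set of actions, with $K\ge2$, and let $G=\langle V,E\rangle$ be an undirected graph on $N$ agents. We write $B(v,n)$ for the set of agents within distance $n$ of $v$, and $\cN(v)=B(v,1)$. The word \emph{neighbor} never refers to $v$ itself. We assume that $|\cN(v)|\le K$ for all $v$, so $|B(v,n)|\le K^n$. This is the local form of the usual assumption that there are at least as many actions as players.\footnote{If the neighborhoods are only known to have size at most $\Delta>K$, add $\Delta-K$ dummy actions of loss $1$, which stand for staying idle. All results then hold with $\Delta$ in place of $K$.}

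An oblivious adversary fixes losses $\ell_1,\dots,\ell_T\in[0,1]^K$. At step $t$, each agent $v$ plays an action $I_t(v)$, and then suffers and observes
\[
y_t(v)=\begin{cases}1&\text{if $I_t(u)=I_t(v)$ for some neighbor $u$ of $v$ (a collision),}\\
\ell_t(I_t(v))&\text{otherwise.}\end{cases}
\]
The step ends with one exchange of messages between neighbors. Messages are reliable and their size is not restricted, as in the LOCAL model \citep{linial1992}. Initially an agent knows $K$, $T$, its own unique identifier and those of its neighbors. There is no bound on $N$ or on the range of the identifiers, and all randomness is private.

The fair share of order $k$, and the regret of $v$ against it, are
\[
L^*(k)=\frac1k\min_{S\subseteq A,\,|S|=k}\ \sum_{t=1}^T\sum_{i\in S}\ell_t(i),
\qquad
R_T(v,k)=\E\left[\sum_{t=1}^Ty_t(v)\right]-L^*(k).
\]
Since $L^*(k)$ is nondecreasing in $k$, a smaller order is a harder benchmark.

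\begin{defn}\label{def:height}
Let $V_1=V$. For $j\ge1$, let $V_{j+1}$ be the set of agents in $V_j$ that have at least $a$ neighbors in $V_{j+1-a}$ for every $a\in\{1,\dots,j\}$. The \emph{height} of $v$ is $h(v)=\max\{j\mid v\in V_j\}$. The \emph{individual regret} of $v$ is $R_T(v)=R_T(v,h(v))$.
\end{defn}

In words, $v$ reaches height $j+1$ if it has $j$ distinct neighbors of heights at least $j,j-1,\dots,1$. For example, the leaves of a large star have height $2$ and its hub has height $3$. The next two lemmas are proved in the appendix.

\begin{lem}\label{lem:height}
For every $v\in V$:
\begin{enumerate}
\item $h(v)\le|\cN(v)|$, with equality if $G$ is regular.
\item For every $1\le b\le h(v)$, at least $b$ agents in $\cN(v)$ have height at least $h(v)-b+1$.
\item For some $1\le a\le h(v)$, fewer than $a$ neighbors of $v$ have height at least $h(v)-a+1$.
\item If $\cN(v)$ contains no independent set of size greater than $\beta$, then $h(v)\ge|\cN(v)|/\beta$. In a unit disk graph this holds with $\beta=5$.
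\end{enumerate}
\end{lem}

We learn the best $k$ actions by following the regularized leader. Let
\[
X_k=\Big\{x\in(0,1]^K\ \Big|\ \sum_ix(i)=k\Big\},\qquad\psi(x)=\sum_i\ln\frac1{x(i)}.
\]
For a learning rate $\eta_k>0$ and a vector $L\in\mathbb R^K$, define
\[
x^k(L)=\argmin_{x\in X_k}\left\{\ip xL+\frac{\psi(x)}{\eta_k}\right\}.
\]

\begin{lem}\label{lem:ftrl}
Let $g_1,\dots,g_n\in[0,\infty)^K$ and $x_t=x^k\big(\sum_{s<t}g_s\big)$. For every $x\in X_k$,
\[
\sum_{t=1}^n\ip{x_t-x}{g_t}\le\frac{\psi(x)}{\eta_k}+\frac{\eta_k}2\sum_{t=1}^n\sum_{i\in A}x_t(i)^2g_t(i)^2.
\]
\end{lem}

To break symmetry we use a maximal independent set (MIS) algorithm whose guarantee is local.

\begin{thm}[{\citealp[Theorem~1.1]{ghaffari2016}}]\label{thm:mis}
There is a randomized distributed algorithm, which needs no global knowledge of the graph, in which each vertex decides whether to join a set. Adjacent vertices never both join, and a vertex declines only when one of its neighbors has joined. A vertex of degree $d$ is still undecided after $O(\ln(d+2)+\ln(1/\delta))$ rounds with probability at most $\delta$.
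\end{thm}

Throughout, $\I$ is the indicator function and $\tO$ hides factors that are polynomial in $\ln K$ and $\ln T$.

\section{Ladder-based multi-armed bandits}\label{sec:policy}

We first explain how the agents turn distributions into actions, and then how they choose the distributions. Both parts use structures that are computed once, by the algorithms of Section~\ref{sec:setup}.

\subsection{Sampling actions without collisions}

It helps to picture a sequential process. Each agent starts with a list of $h(v)$ actions, and the agents pick one at a time. Whenever an agent picks, each of its waiting neighbors deletes one action from its own list. A schedule orders the agents so that the picking agent never has a shorter list than a waiting neighbor.

\begin{defn}\label{def:schedule}
A \emph{schedule} assigns a \emph{turn} $\lambda(v)\in\{1,\dots,h(v)\}$ to some of the agents, which are called \emph{scheduled}. The scheduled agents are ordered by decreasing turn, with ties broken by identifier. The \emph{predecessors} of a scheduled agent $v$ are its scheduled neighbors that come before it. We require that $v$ has exactly $h(v)-\lambda(v)$ predecessors, and that if they are listed from first to last as
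\[
U_{h(v)}(v),\ U_{h(v)-1}(v),\ \dots,\ U_{\lambda(v)+1}(v),
\]
then $\lambda(U_s(v))\ge s$ for all $s$. A scheduled agent is \emph{free} if $\lambda(v)\ge h(v)/4$.
\end{defn}

Thus $v$ has $s$ actions left when $U_s(v)$ picks, and $\lambda(v)$ actions left when it picks itself.

We now define the deletion rule. Suppose that a waiting agent holds a list $S$, and its neighbor picks $a$ from a list $F$ with $|F|\ge|S|$. Let
\begin{equation}\label{eq:weights}
w_{S,F}(i)=\I\{i\in S\}\left(\frac1{|S|}-\frac{\I\{i\in F\}}{|F|}\right)\ge0,
\qquad\text{so that}\qquad
\sum_iw_{S,F}(i)=\frac{|F\setminus S|}{|F|}.
\end{equation}
Let $\omega$ be an infinite sequence of independent uniform points of $A\times[0,1]$. If $a\in S$, we set $\Del(S,F,a,\omega)=S\setminus\{a\}$. Otherwise, we take the first point $(i,\xi)$ of $\omega$ with $\xi<w_{S,F}(i)$, and set $\Del(S,F,a,\omega)=S\setminus\{i\}$. Such a point exists almost surely, since $a\in F\setminus S$. The second case is what removes the bias of greedy coloring.

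For an ordering $\pi$ of $A$, let $\pi[F]$ be the first element of $F$ in $\pi$. In Algorithm~\ref{alg:sample}, an agent does not wait for its predecessors to finish. It repeatedly recomputes its list from their current guesses, always with the same randomness.

\begin{algorithm}[ht]
\caption{Sample-Actions - scheduled agent $v$}\label{alg:sample}
\begin{algorithmic}[1]
\Require Distribution $p^v$ with $p^v(i)\le1/h(v)$ for all $i$; number of rounds $r$.
\State Draw a list $S(v)$ of $h(v)$ actions with $\Pr[i\in S(v)]=h(v)p^v(i)$ for all $i$.
\State Draw a uniform ordering $\pi_v$ of $A$, and a sequence $\omega_{u,v}$ for each predecessor $u$.
\State Let $F^0(v)$ be the $\lambda(v)$ smallest elements of $S(v)$.
\For{$n=1,\dots,r$}
\State Send $F^{n-1}(v)$ and $\pi_v[F^{n-1}(v)]$ to the neighbors, and receive their messages.
\State $S_{h(v)}\gets S(v)$.\label{line:first}
\For{$s=h(v),h(v)-1,\dots,\lambda(v)+1$}
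\State $S_{s-1}\gets\Del\big(S_s,F^{n-1}(u),\pi_u[F^{n-1}(u)],\omega_{u,v}\big)$, where $u=U_s(v)$.
\EndFor
\State $F^n(v)\gets S_{\lambda(v)}$.\label{line:last}
\EndFor
\State\Return $I(v)=\pi_v[F^r(v)]$.
\end{algorithmic}
\end{algorithm}

All the draws are independent. The first one is possible because every vector in $[0,1]^K$ whose entries sum to an integer $k$ is a convex combination of indicators of $k$-sets.

\subsection{The policy}

Learning is done by \emph{centers}. Each center collects the observations of one ladder.

\begin{defn}\label{def:ladder}
Let $Z$ be a nonempty set of at most $K$ free agents, and let $m$ be the largest height in $Z$. We call $Z$ a \emph{ladder} with \emph{top} $m$ if, for every $1\le j\le m$, at least $(m-j+1)/8$ of its members have height at least $j$.
\end{defn}

Let $\rho=2\lceil\log_2K\rceil+2$. The setup selects a set of centers and a ladder $Z_c$ for each center $c$. It also assigns to some of the agents a center $\cC(v)$ that they follow. We require two properties:
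\begin{itemize}
\item[(C1)] $Z_c\subseteq B(c,\rho)$, and $\cC(u)=c$ for all $u\in Z_c$.
\item[(C2)] If $\cC(v)=c$, then $v\in B(c,2\rho)$ and $h(v)$ is at most the top of $Z_c$.
\end{itemize}
Being a center is only a computational role, and a center may itself follow another center. We say that $v$ is \emph{served} if it has a center and every agent in $B(v,3\rho+1)$ is scheduled.

The parameters of the policy are
\[
r=\left\lceil\log_2(2K^{20}T^2)\right\rceil,\qquad D=r+3\rho,\qquad\gamma=\frac1{K^2T},\qquad
\eta_k=\frac13\sqrt{\frac{DK\ln(KT)}{kT\ln(eK)}}.
\]
Note that $D=O(\ln(KT))$. Let $T_0$ be the length of the setup plus $D$. The agents play arbitrarily during the first $T_0$ steps. Unscheduled agents always play action $1$, but they still relay messages.

The actions of each step $t>T_0$ are prepared during the $D$ preceding exchanges, as in Algorithm~\ref{alg:policy}. The preparations for different steps run concurrently. If $p_t^u$ is the distribution that $u$ gives to the sampler for step $t$, then center $c$ estimates the losses of that step by
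\begin{equation}\label{eq:estimator}
\hat\ell_t^c(i)=\frac{\sum_{u\in Z_c}y_t(u)\,\I\{I_t(u)=i\}}{q_t^c(i)+\gamma},
\qquad q_t^c=\sum_{u\in Z_c}p_t^u.
\end{equation}

\begin{algorithm}[ht]
\caption{Ladder-based policy - the actions of step $t>T_0$}\label{alg:policy}
\begin{algorithmic}[1]
\State (First $\rho$ exchanges.) If $t-D>T_0$, each $u\in Z_c$ reports $I_{t-D}(u)$ and $y_{t-D}(u)$ to $c$, which sets $\hat L_t^c\gets\hat L_{t-D}^c+\hat\ell_{t-D}^c$. Otherwise, $\hat L_t^c\gets0$.
\State (Next $2\rho$ exchanges.) Each center $c$ sends $\hat L_t^c$ to its followers.
\State Each scheduled agent $v$ sets $p_t^v\gets x^{h(v)}\big(\hat L_t^{\cC(v)}\big)/h(v)$. If $v$ has no center, $p_t^v$ is uniform on $A$.
\State (Last $r$ exchanges.) The scheduled agents run Sample-Actions on the distributions $p_t^v$, with fresh randomness, and play the results at step $t$.
\end{algorithmic}
\end{algorithm}

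\section{Organizing the graph}\label{sec:setup}

The agents first compute their heights, which takes $K$ steps by Definition~\ref{def:height}. They then compute a schedule, and finally the centers.

Both computations call the MIS algorithm of Theorem~\ref{thm:mis} on graphs of degree at most $K^{2\rho}$. We stop each call after a fixed number $\tau=O(\ln^2K+\ln T)$ of rounds, chosen so that a given participant is undecided with probability at most $K^{-3\rho-3}/T$. An undecided participant is said to \emph{fail}. In a very large network some agents will fail, and the analysis shows that they can harm only the agents near them.

\subsection{Computing turns}

Algorithm~\ref{alg:turns} tracks only the lengths of the lists. These do not depend on the contents of the lists, so one schedule serves all the steps.

\begin{algorithm}[ht]
\caption{Compute-Turns}\label{alg:turns}
\begin{algorithmic}[1]
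\State Every agent $v$ is \emph{waiting}, and sets $\sigma(v)\gets h(v)$.
\For{$j=K,K-1,\dots,1$}
\State Run the MIS algorithm on the subgraph induced by the waiting agents with $\sigma(v)=j$.
\State Agents that join set $\lambda(v)\gets j$. Agents that join or fail stop waiting.
\State Each waiting agent decreases $\sigma(v)$ by the number of its neighbors that just joined.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Computing centers}

In Algorithm~\ref{alg:centers}, each agent proposes a nearby ladder that is high enough for it. Disjoint ladders are then selected, the highest first. An agent whose proposal is blocked can use the ladder that blocked it.

\begin{algorithm}[ht]
\caption{Compute-Centers}\label{alg:centers}
\begin{algorithmic}[1]
\State Each agent $v$ collects the heights and turns in $B(v,\rho)$. If this ball contains a ladder with top at least $h(v)$, then $v$ proposes one such ladder $Z_v$. Let $m_v$ be its top.
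\State Let $H$ be the graph in which two proposing agents are adjacent if their ladders intersect.
\For{$j=K,K-1,\dots,1$}
\State Run the MIS algorithm on the subgraph of $H$ induced by the agents with $m_v=j$ that are not adjacent in $H$ to a center. Agents that join become centers.
\EndFor
\State If $v\in Z_c$ for a center $c$, set $\cC(v)\gets c$.
\State Otherwise, if $v$ made a proposal and some center $c$ (possibly $v$ itself) has $Z_c\cap Z_v\ne\emptyset$ and $m_c\ge m_v$, let $\cC(v)$ be such a center.
\end{algorithmic}
\end{algorithm}

Agents that are adjacent in $H$ are within distance $2\rho$ in $G$. Hence $H$ has degree at most $K^{2\rho}$, and a round of communication in $H$ takes $2\rho$ steps. Altogether,
\begin{equation}\label{eq:T0}
T_0=O(K\rho\tau+D)=O\left(K\ln K\,(\ln^2K+\ln T)\right).
\end{equation}

\section{Regret analysis}\label{sec:analysis}

We first analyze the sampler and the policy for a fixed outcome of the setup. We then show that each agent is served with high probability.

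\subsection{Analyzing Sample-Actions}

The first lemma says that a single deletion is unbiased, and that it is stable under changes to its inputs.

\begin{lem}\label{lem:delete}
Let $|S|=|S'|=s$ and $|F|=|F'|=b\ge s$. Let $\pi$ be a uniform ordering that is independent of $\omega$, and set
\[
\tilde S=\Del(S,F,\pi[F],\omega),\qquad\tilde S'=\Del(S',F',\pi[F'],\omega).
\]
\begin{enumerate}
\item The action deleted from $S$ is uniform on $S$, and $\pi[F]\notin\tilde S$.
\item $\displaystyle\E|\tilde S\setminus\tilde S'|\le\Big(1+\frac4s\Big)|S\setminus S'|+\frac4b|F\setminus F'|$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $a=\pi[F]$, $a'=\pi[F']$, $w=w_{S,F}$, $w'=w_{S',F'}$ and $W=\sum_iw(i)$. The action $a$ is uniform on $F$, so Eq.~\eqref{eq:weights} gives $\Pr[a\notin S]=W$. Given $a\notin S$, action $i$ is deleted with probability $w(i)/W$. Hence each $i\in S$ is deleted with probability $\I\{i\in F\}/b+w(i)=1/s$. Clearly $a\notin\tilde S$.

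For the second part, let $d=|S\setminus S'|$ and $f=|F\setminus F'|$. If the same action is deleted from both lists, then $|\tilde S\setminus\tilde S'|=d$, and in any case $|\tilde S\setminus\tilde S'|\le d+1$. Different actions can be deleted only in the following three cases.
\begin{itemize}
\item $a\ne a'$. Then $\pi[F\cup F']$ lies in the symmetric difference $F\triangle F'$, which has probability at most $2f/b$.
\item $a=a'\in S\triangle S'$. This has probability at most $2d/b\le2d/s$.
\item $a=a'\notin S\cup S'$, and the first point $(i,\xi)$ of $\omega$ with $\xi<\max\{w(i),w'(i)\}$ has $\xi\ge\min\{w(i),w'(i)\}$. This is impossible if $W=0$. Otherwise, by independence, its probability is at most
\[
W\cdot\frac{\|w-w'\|_1}{\sum_i\max\{w(i),w'(i)\}}\le\|w-w'\|_1\le\frac{2d}s+\frac{2f}b.
\]
The last inequality holds because $|w(i)-w'(i)|$ is at most $1/s$ on $S\triangle S'$, and equals $\I\{i\in F\triangle F'\}/b$ on $S\cap S'$.
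\end{itemize}
The three probabilities sum to at most $4d/s+4f/b$.
\end{proof}

\begin{thm}\label{thm:sampler}
Fix a schedule, and distributions $p^v$ with $p^v(i)\le1/h(v)$. There are random actions $I^*(v)$, defined on the same probability space as the outputs $I(v)$ of Sample-Actions, such that for all distinct scheduled agents $u,v$ and all $i\in A$:
\begin{enumerate}
\item $I^*(u)\ne I^*(v)$ if $u$ and $v$ are neighbors.
\item $\Pr[I^*(v)=i]=p^v(i)$.
\item $\Pr[I^*(u)=I^*(v)=i]\le4p^u(i)p^v(i)$ if $u$ and $v$ are free.
\item $\Pr[I(v)\ne I^*(v)]\le2^{1-r}K^{13}$.
\end{enumerate}
\end{thm}

\begin{proof}
Condition on all the lists $S(v)$. Going through the scheduled agents in order, define $F^*(v)$ by running lines \ref{line:first}--\ref{line:last} with $F^*(u)$ in place of $F^{n-1}(u)$. Denote the intermediate lists by $S_s^*$, and let $I^*(v)=\pi_v[F^*(v)]$.

Attribute to agent $u$ the ordering $\pi_u$ and the sequences $\omega_{u,v}$ for all $v$. Let $\cF_u$ be the $\sigma$-field generated by the randomness attributed to the agents before $u$. By induction along the order, $F^*(u)$ and all the lists $F^n(u)$ are $\cF_u$-measurable. If $u=U_s(v)$, then the list $S_s^*$ of $v$ is also $\cF_u$-measurable, and so is its list $S_s$ in every round, since they involve only predecessors that come before $u$. On the other hand, $\pi_u$ and $\omega_{u,v}$ are independent of $\cF_u$. We may therefore apply Lemma~\ref{lem:delete} to each deletion, conditionally on $\cF_u$. Its size condition is $\lambda(U_s(v))\ge s$, which holds in a schedule.

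\emph{Properties 1--3.} The action $I^*(u)$ of a predecessor is absent from $F^*(v)$, which gives property~1. For $i\in S(v)$ we have $\Pr[i\in S_{s-1}^*]=\frac{s-1}s\Pr[i\in S_s^*]$, so $\Pr[i\in F^*(v)]=\lambda(v)/h(v)$. Given $\cF_v$, the action $I^*(v)$ is uniform on $F^*(v)$. Hence $I^*(v)$ is uniform on $S(v)$. If $u$ comes before $v$, then $I^*(u)$ is $\cF_v$-measurable, and if $v$ is free we obtain
\[
\Pr[I^*(u)=I^*(v)=i]\le\frac{\I\{i\in S(u)\}}{h(u)}\cdot\frac{\I\{i\in S(v)\}}{\lambda(v)}
\le4\,\frac{\I\{i\in S(u)\}}{h(u)}\cdot\frac{\I\{i\in S(v)\}}{h(v)}.
\]
Averaging over the independent lists gives properties 2 and 3.

\emph{Property 4.} Let $e_n(v)=\E|F^n(v)\setminus F^*(v)|/\lambda(v)$. We prove by induction on $n$ that
\begin{equation}\label{eq:contraction}
e_n(v)\le2^{-n}\left(\frac K{\lambda(v)}\right)^{13}\qquad\text{for every scheduled }v.
\end{equation}
This is clear for $n=0$, since $e_0(v)\le1$. For $n\ge1$, write $\lambda=\lambda(v)$ and $d_s=\E|S_s\setminus S_s^*|$, where $S_s$ is the list of $v$ in round $n$. Then $d_{h(v)}=0$ and $d_\lambda=\lambda e_n(v)$, and Lemma~\ref{lem:delete} gives
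\[
d_{s-1}\le\Big(1+\frac4s\Big)d_s+4e_{n-1}(U_s(v)).
\]
Since $(1+4/s)(1-1/s)^4\le(1+1/s)^4(1-1/s)^4\le1$, it follows that
\[
(s-1)^4d_{s-1}\le s^4d_s+4s^4e_{n-1}(U_s(v)).
\]
We sum over $s$, and use the induction hypothesis together with $\lambda(U_s(v))\ge s$:
\[
\lambda^5e_n(v)\le4\sum_{s=\lambda+1}^{h(v)}s^4\,2^{1-n}\left(\frac Ks\right)^{13}
\le2^{3-n}K^{13}\int_\lambda^\infty s^{-9}\,ds=2^{-n}K^{13}\lambda^{-8}.
\]
This proves Eq.~\eqref{eq:contraction}. Finally, $\pi_v$ is independent of $F^r(v)$ and $F^*(v)$. As in the first case in the proof of Lemma~\ref{lem:delete}, we get $\Pr[I(v)\ne I^*(v)]\le2e_r(v)$.
\end{proof}

\subsection{Individual regret of the ladder-based policy}

The followers of one center have different heights and different learning rates. The next lemma shows that their vectors are nevertheless nested, and that a ladder therefore observes what each follower needs.

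\begin{lem}\label{lem:coverage}
Fix $L\in\mathbb R^K$ and write $x^k=x^k(L)$, with the learning rates of the policy.
\begin{enumerate}
\item $x^1\le x^2\le\dots\le x^K$ coordinatewise.
\item Let $Z$ be a ladder with top $m\ge k$, and let $q=\sum_{u\in Z}x^{h(u)}/h(u)$. Then $q\ge x^k/K$ coordinatewise, and
\[
\sum_{i\in A}\frac{x^k(i)^2}{q(i)}\le8k\ln(eK).
\]
\end{enumerate}
\end{lem}

\begin{proof}
By the Karush--Kuhn--Tucker conditions, for each $k$ there is a number $\mu_k$ such that
\begin{equation}\label{eq:kkt}
x^k(i)=\frac1{\max\{1,\ \eta_k(L(i)-\mu_k)\}}\qquad\text{for all }i.
\end{equation}
Let $k<k'$, so that $\eta_{k'}<\eta_k$. If $\mu_{k'}\le\mu_k$, then
\[
\eta_{k'}x^{k'}(i)=\frac1{\max\{1/\eta_{k'},\,L(i)-\mu_{k'}\}}\le\frac1{\max\{1/\eta_k,\,L(i)-\mu_k\}}=\eta_kx^k(i).
\]
Summing over $i$ gives $k'\eta_{k'}\le k\eta_k$, which is false because $k\eta_k$ is proportional to $\sqrt k$. Hence $\mu_{k'}>\mu_k$. The denominator in Eq.~\eqref{eq:kkt} is then no larger for $k'$ than for $k$, which proves the first part.

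Some member of $Z$ has height $m$, so $q\ge x^m/m\ge x^k/K$. Now set $x^0=0$ and $z^j=x^j-x^{j-1}$. By the first part, each $z^j$ is a probability vector. We have $q=\sum_{j=1}^m\nu_jz^j$, where for $j\le k$,
\[
\nu_j=\sum_{u\in Z:\,h(u)\ge j}\frac1{h(u)}\ge\frac{m-j+1}{8m}\ge\frac{k-j+1}{8k}.
\]
The Cauchy--Schwarz inequality gives
\[
x^k(i)^2=\Big(\sum_{j\le k}z^j(i)\Big)^2\le q(i)\sum_{j\le k}\frac{z^j(i)}{\nu_j}.
\]
Dividing by $q(i)$ and summing over $i$, we obtain the bound $\sum_{j\le k}1/\nu_j\le8k(1+\ln k)$.
\end{proof}

\begin{thm}\label{thm:policy}
Fix an outcome of the setup that is a schedule and satisfies (C1) and (C2). Under the ladder-based policy, every served agent $v$ has
\[
R_T(v)\le6\sqrt{D\ln(KT)\ln(eK)\frac K{h(v)}T}+T_0+5,
\]
and the probability that $v$ ever collides after step $T_0$ is at most $1/T$.
\end{thm}

\begin{proof}
Let $k=h(v)$, $c=\cC(v)$, $Z=Z_c$ and $x_t=x^k(\hat L_t^c)$, and omit the superscript $c$. Fix $t>T_0$, and let $\E_t$ denote expectation conditioned on the randomness of the sampler runs for all the steps before $t$. This conditioning determines the distributions $p_t^u$ of all the agents, so Theorem~\ref{thm:sampler} applies and provides actions $I_t^*(u)$. By (C1) and (C2), Lemma~\ref{lem:coverage} applies to $x_t$ and $q_t$.

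Let $Y$ be the union of $\cN(u)$ over $u\in Z\cup\{v\}$. Then $|Y|\le(K+1)K\le K^3$ and $Y\subseteq B(v,3\rho+1)$, so all the agents of $Y$ are scheduled. Let $\mathcal E_t$ be the event that $I_t=I_t^*$ on $Y$. Its complement has conditional probability at most
\[
2^{1-r}K^{16}\le\delta:=\frac1{K^4T^2}.
\]
On $\mathcal E_t$, no agent of $Z\cup\{v\}$ collides. This proves the claim about collisions, and also gives
\begin{equation}\label{eq:ownloss}
\E_t[y_t(v)]\le\frac1k\ip{x_t}{\ell_t}+\frac1T.
\end{equation}

Let $n_t(i)$ be the number of agents $u\in Z$ with $I_t^*(u)=i$. By Theorem~\ref{thm:sampler}, and since the members of a ladder are free,
\[
\E_t[n_t(i)]=q_t(i),\qquad\E_t[n_t(i)^2]\le q_t(i)+4q_t(i)^2.
\]
On $\mathcal E_t$, the estimate in Eq.~\eqref{eq:estimator} equals $\hat\ell_t^*(i):=\ell_t(i)n_t(i)/(q_t(i)+\gamma)$. Since $|Z|\le K$ and $x_t\le Kq_t$, the following bounds hold surely:
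\[
\langle x_t,\hat\ell_t\rangle\le K^2,\qquad\langle x_t,\hat\ell_t^*\rangle\le K^2,\qquad\|\hat\ell_t\|_1\le K/\gamma.
\]
We use them on the complement of $\mathcal E_t$. For every fixed $x\in X_k$ we get
\begin{align}
\E_t\langle x_t,\hat\ell_t\rangle&\ge\ip{x_t}{\ell_t}-\sum_i\frac{\gamma x_t(i)}{q_t(i)}-K^2\delta\ \ge\ \ip{x_t}{\ell_t}-\frac2T,\label{eq:bias1}\\
\E_t\langle x,\hat\ell_t\rangle&\le\ip x{\ell_t}+\frac{K\delta}\gamma\ \le\ \ip x{\ell_t}+\frac1T,\label{eq:bias2}\\
\E_t\sum_ix_t(i)^2\hat\ell_t(i)^2&\le\sum_i\frac{x_t(i)^2}{q_t(i)}+4\sum_ix_t(i)^2+K^4\delta\ \le\ 13k\ln(eK).\label{eq:variance}
\end{align}
The last inequality uses Lemma~\ref{lem:coverage} and $\sum_ix_t(i)^2\le k$.

Let $S$ attain the minimum in $L^*(k)$, and take $x(i)=(1-\frac1T)\I\{i\in S\}+\frac k{KT}$. Then $x\in X_k$ and $\psi(x)\le K\ln(KT)$. Since losses are nonnegative,
\begin{equation}\label{eq:comparator}
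\sum_{t>T_0}\ip x{\ell_t}\le kL^*(k)+k.
\end{equation}
Apply Lemma~\ref{lem:ftrl} to the estimates in each of the $D$ residue classes of $t$ modulo $D$, add the results, and take expectations. By Eqs.~\eqref{eq:bias1}--\eqref{eq:variance},
\begin{align*}
\E\sum_{t>T_0}\ip{x_t-x}{\ell_t}
&\le\frac{DK\ln(KT)}{\eta_k}+\frac{13}2\eta_kkT\ln(eK)+3\\
&\le6\sqrt{kDKT\ln(KT)\ln(eK)}+3.
\end{align*}
Divide by $k$, use Eqs.~\eqref{eq:ownloss} and~\eqref{eq:comparator}, and bound the loss of the first $T_0$ steps by $T_0$.
\end{proof}

\subsection{Analyzing Compute-Turns}

An agent may have far more neighbors than actions on its list, so we must check that its list does not run out. This is where property~3 of Lemma~\ref{lem:height} is used.

\begin{lem}\label{lem:turns}
Compute-Turns returns a schedule, in which every agent that did not fail is scheduled.
\end{lem}

\begin{proof}
Initially $\sigma(v)\le K$. In iteration $j$, a waiting agent with $\sigma(v)=j$ joins, fails, or has a neighbor that joins. By induction we obtain the following invariant: every waiting agent has $\sigma(v)\le j$ before iteration $j$, and $\sigma(v)\le j-1$ after it. Also, an agent that joins in iteration $j$ has $h(v)\ge\sigma(v)=j$.

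Fix $v$, let $a$ be given by property~3 of Lemma~\ref{lem:height}, and let $j_0=h(v)-a+1\ge1$. Only agents of height at least $j_0$ join in iterations $K,\dots,j_0$, so at most $a-1$ neighbors of $v$ do. If $v$ were still waiting after iteration $j_0$, it would have $\sigma(v)\ge h(v)-(a-1)=j_0$, contradicting the invariant. So $v$ joins or fails.

Now let $v$ be scheduled. None of its neighbors joins in the same iteration, so its predecessors are exactly the neighbors that joined earlier. Each of them decreased $\sigma(v)$ by one, so there are $h(v)-\lambda(v)$ of them. Before the iteration in which $U_s(v)$ joined, at most $h(v)-s$ neighbors of $v$ had joined. At that time $\sigma(v)\ge s$, and the invariant gives $\lambda(U_s(v))\ge s$.
\end{proof}

\subsection{Analyzing Compute-Centers}

By property~2 of Lemma~\ref{lem:height}, $\cN(v)$ already resembles a ladder. However, its members need not be free. Some of them may also be much higher than $v$, and then they could not afford to follow a learner that is informed only up to height $h(v)$. The next lemma shows that a short walk toward higher agents overcomes both obstacles.

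\begin{lem}\label{lem:ladder}
If all the agents in $B(v,\rho)$ are scheduled, then $B(v,\rho)$ contains a ladder with top at least $h(v)$.
\end{lem}

\begin{proof}
Suppose that it does not. Let $M_n$ be the largest height in $B(v,2n)$. We will show that for all $0\le n<\rho/2$,
\begin{equation}\label{eq:doubling}
M_{n+1}-h(v)+1\ge2\left(M_n-h(v)+1\right).
\end{equation}
Since $M_0=h(v)$, this gives $M_{\rho/2}\ge2^{\rho/2}>K$, a contradiction.

Write $M=M_n$ and $M'=M_{n+1}$. If $M'\ge2M$, then Eq.~\eqref{eq:doubling} holds, so assume that $M'<2M$. Then every agent in $B(v,2n+2)$ whose turn is at least $M/2$ is free. For an integer $m\ge0$, let $f(m)$ be the number of free agents in $B(v,2n+2)$ whose height is greater than $m$. We first claim that
\begin{equation}\label{eq:manyfree}
f(m)\ge\frac{M-m}4\qquad\text{for }0\le m<M.
\end{equation}
Let $b=\lceil(M-m)/4\rceil$ and $\theta=M-2(b-1)$. Then $\theta>(M+m)/2\ge\max\{m,M/2\}$. Since heights are at least as large as turns, it suffices to find $b$ agents in $B(v,2n+2)$ whose turns are at least $\theta$.

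Take an agent $w\in B(v,2n)$ of height $M$. By property~2 of Lemma~\ref{lem:height}, $\cN(w)$ contains $b$ agents of height at least $M-b+1=\theta+b-1$. If all their turns are at least $\theta$, we are done. Otherwise one of them, say $u$, has $\lambda(u)<\theta$ and $h(u)\ge\theta+b-1$. Its predecessors $U_\theta(u),\dots,U_{\theta+b-1}(u)$ then exist and lie in $B(v,2n+2)$, and their turns are at least $\theta$ by Definition~\ref{def:schedule}. This proves Eq.~\eqref{eq:manyfree}.

Now let $m$ minimize $f(m)+m/8$ over $\{0,\dots,M'\}$. For $1\le j\le m$, the number of free agents in $B(v,2n+2)$ whose height is in $[j,m]$ is
\[
f(j-1)-f(m)\ge\frac{m-j+1}8.
\]
So if $m\ge1$, the free agents of height at most $m$ in this ball form a ladder with top $m$, where we keep only the $K$ highest if there are more than $K$. By our assumption, we must have $m\le h(v)-1<M$. Using Eq.~\eqref{eq:manyfree}, the choice of $m$, and $f(M')=0$, we obtain
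\[
\frac{M-m}4\le f(m)\le\frac{M'-m}8.
\]
Hence $M'\ge2M-m\ge2M-h(v)+1$, which is Eq.~\eqref{eq:doubling}.
\end{proof}

\begin{lem}\label{lem:centers}
The output of Compute-Centers satisfies (C1) and (C2), and each agent is served with probability at least $1-1/T$.
\end{lem}

\begin{proof}
The centers are independent in $H$, so their ladders are disjoint and (C1) holds. If $v\in Z_c$, then (C2) is immediate. If $\cC(v)=c$ was set in the last line of the algorithm, then $B(v,\rho)$ meets $B(c,\rho)$ and $h(v)\le m_v\le m_c$, so (C2) holds again.

Each agent takes part in at most $K+1\le K^2$ calls to the MIS algorithm, and $|B(v,3\rho+1)|\le K^{3\rho+1}$. By the choice of $\tau$, with probability at least $1-1/T$ no agent in this ball ever fails. In that case all of them are scheduled, by Lemma~\ref{lem:turns}, and $v$ makes a proposal, by Lemma~\ref{lem:ladder}. Since $v$ does not fail, after iteration $m_v$ it is a center or is adjacent in $H$ to a center. Every center selected by then has top at least $m_v$, so $v$ is assigned a center.
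\end{proof}

We can now state our main result.

\begin{thm}\label{thm:main}
Let $G$ be any graph with $|\cN(v)|\le K$ for all $v$. If the agents run Compute-Turns, Compute-Centers and the ladder-based policy, then for every loss sequence and every $v\in V$,
\[
R_T(v)=O\left(\ln(KT)\sqrt{(\ln K)\frac K{h(v)}T}+K\ln K\,(\ln^2K+\ln T)\right).
\]
In particular, $R_T(v)=\tO\big(\sqrt{KT/h(v)}\big)$ for $T\ge K^2$. With probability at least $1-2/T$, agent $v$ never collides after step $T_0$.
\end{thm}

\begin{proof}
By Lemmas~\ref{lem:turns} and~\ref{lem:centers}, Theorem~\ref{thm:policy} applies to $v$ with probability at least $1-1/T$ over the setup. The remaining outcomes add at most $1$ to the expected regret. Substitute $D=O(\ln(KT))$ and Eq.~\eqref{eq:T0}. For $T\ge K^2$ we have $K\le\sqrt{KT/h(v)}$.
\end{proof}

\subsection{Average regret and agent-specific losses}

The inequality $\sum_v1/|\cN(v)|\le\alpha(G)$ \citep{wei1981} remains true with heights in place of neighborhood sizes. This gives the following bound on every graph.

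\begin{cor}\label{cor:average}
In the setting of Theorem~\ref{thm:main}, if $T\ge K^2$, then
\[
\frac1N\sum_{v\in V}R_T(v)=\tO\left(\sqrt{\frac KN\alpha(G)T}\right).
\]
\end{cor}

\begin{proof}
Running Compute-Turns with exact maximal independent sets gives a schedule that includes every agent. Apply Theorem~\ref{thm:sampler} to it, with $p^v$ uniform on $\{1,\dots,h(v)\}$. The set $\{v\mid I^*(v)=1\}$ is independent, so its expected size $\sum_v1/h(v)$ is at most $\alpha(G)$. The claim follows from Theorem~\ref{thm:main} and the concavity of the square root.
\end{proof}

The sampler does not need the distributions of different agents to be related. It therefore also handles the case in which the adversary fixes a separate sequence $\ell_1^v,\dots,\ell_T^v$ for each agent. Both $y_t(v)$ and the fair share of $v$ are then defined by the losses of $v$.

\begin{thm}\label{thm:specific}
With agent-specific losses, on any graph with $|\cN(v)|\le K$ for all $v$, the agents can guarantee $R_T(v)=\tO(\sqrt{KT})$ for all $v\in V$.
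\end{thm}

\begin{proof}
The agents run Compute-Turns only. Each scheduled agent then follows Algorithm~\ref{alg:policy} as its own center, with $Z_v=\{v\}$ and $\eta_k=\frac1k\sqrt{DK\ln(KT)/T}$. With probability at least $1-1/T$, all of $\cN(v)$ is scheduled, and we repeat the proof of Theorem~\ref{thm:policy}.

Now $q_t=x_t/k\ge x_t/K$, so Eqs.~\eqref{eq:ownloss}--\eqref{eq:bias2} are unchanged. Since $n_t(i)\in\{0,1\}$, the bound in Eq.~\eqref{eq:variance} becomes $\sum_ix_t(i)^2/q_t(i)+1=k^2+1\le2k^2$. Hence
\[
R_T(v)\le\frac1k\left(\frac{DK\ln(KT)}{\eta_k}+\eta_kk^2T\right)+T_0+6=2\sqrt{DKT\ln(KT)}+T_0+6.
\]
This is $\tO(\sqrt{KT})$ for $T\ge K$. For $T<K$ we simply have $R_T(v)\le T\le\sqrt{KT}$.
\end{proof}

\subsection{Lower bounds}

The first lower bound concerns the rate. It uses a standard change of measure, and holds even for a central controller.

\begin{thm}\label{thm:lower}
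Let $\alpha=\alpha(G)$ and $T\ge K\ge32\alpha k$. For every algorithm there is a common loss sequence such that
\[
\frac1N\sum_{v\in V}R_T(v,k)\ge\frac1{46}\sqrt{\frac{KT}{\alpha k}}.
\]
\end{thm}

\begin{proof}
Let $p=k/K$ and $\epsilon=(128\alpha pT)^{-1/2}\le1/4$. Make each action \emph{good} independently with probability $p$. Given this choice, draw independent Bernoulli losses, with mean $\frac12-\epsilon$ for good actions and $\frac12$ for the others. The number $X$ of good actions has mean $k$ and variance at most $k$, so $\E\min\{X,k\}=k-\frac12\E|X-k|\ge k/2$. Therefore $\E L^*(k)\le T/2-\epsilon T/2$.

Let $n_i$ be the number of steps in which some agent plays $i$. Fix the status of all the other actions. Let $P_1$ and $P_0$ be the laws of the sequence of played actions and their losses when $i$ is good and when it is not. By the chain rule, $\mathrm{KL}(P_0\|P_1)\le4\epsilon^2\E_0[n_i]$. For any function $g$ with values in $[0,1]$, the triangle inequality in $L^2$ gives
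\[
\left(\sqrt{\E_1g}-\sqrt{\E_0g}\right)^2\le\int\left(\sqrt{dP_1}-\sqrt{dP_0}\right)^2\le\mathrm{KL}(P_0\|P_1).
\]
Taking $g=n_i/T$, we get $\E_1[n_i]\le(2+8\epsilon^2T)\E_0[n_i]$. We average over the status of the other actions, and use $p/(1-p)\le2p$ and $\sum_in_i\le NT$:
\[
\E\sum_{i\text{ good}}n_i\le2p(2+8\epsilon^2T)NT\le\frac{NT}{4\alpha}.
\]
At most $\alpha$ agents can play one action without colliding. So the expected total loss of the agents is at least $NT/2-\epsilon NT/4$, and the expected average regret is at least $\epsilon T/4\ge\frac1{46}\sqrt{KT/(\alpha k)}$. Some fixed loss sequence attains at least this expectation.
\end{proof}

A clique of $k$ agents has $\alpha=1$ and $h(v)=k$. Hence, for $K\ge32k$ and $T\ge K^2$, Theorem~\ref{thm:main} is tight on cliques up to logarithmic factors.

The second lower bound concerns the benchmark. On a bipartite graph, a planner who knows the two best actions can give everyone the fair share of order $2$, whatever the degrees are. The argument of \citet{linial1992} shows that this has no size-independent analogue. On $d$-regular graphs our order $h(v)=d+1$ is within a factor $O(\ln d)$ of the best possible, even if the graph is promised to be bipartite.

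\begin{thm}\label{thm:local}
Let $K>d\ge3$ and $1\le k\le d/(4\ln d)$. For every $T$ and every algorithm in the model of Section~\ref{sec:prelim}, there are a bipartite $d$-regular graph, identifiers, and a common loss sequence such that $\frac1N\sum_vR_T(v,k)\ge T/2$.
\end{thm}

\begin{proof}
There are $d$-regular graphs of arbitrarily large girth in which every independent set contains at most a fraction $2\ln d/d$ of the vertices \citep{bollobas1981}. Take one with girth greater than $2T+3$. Let $G_1$ consist of two disjoint copies of it, and let $G_2$ be its bipartite double cover. Both graphs are $d$-regular, have the same size $N$, and have girth greater than $2T+3$. Assign the identifiers $1,\dots,N$ uniformly at random. Let $k$ actions always have loss $0$ and the others always have loss $1$, so that $L^*(k)=0$.

The expected total loss of $v$ depends only on the labeled ball $B(v,T+1)$. This ball is a tree, and it has the same distribution in both graphs. In $G_1$, at each step at most a fraction $2k\ln d/d\le1/2$ of the agents have loss $0$. So the expected average loss is at least $T/2$ in $G_1$, and hence also in $G_2$, for some assignment of identifiers.
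\end{proof}

\section{Conclusions}\label{sec:conclusions}

We showed that individual regret guarantees survive when the neighbors who supply an agent's information also compete for its actions. Each agent obtains the fair share of a clique no larger than its neighborhood, at nearly the optimal rate for that clique, however large the network is (Theorem~\ref{thm:main}). The result rests on a fast sampler for colorings with prescribed marginals (Theorem~\ref{thm:sampler}), and on the fact that the height controls both how many actions an agent needs and how much it can learn from the agents around it.

Several questions remain open. Against the weaker benchmark of order $|\cN(v)|$, we obtain the rate $\tO(\sqrt{KT/|\cN(v)|})$ when $h(v)$ is comparable to $|\cN(v)|$, and we do not know whether it is attainable on every graph. For agent-specific losses, we do not know whether the bound $\tO(\sqrt{KT})$ can be improved for agents of large height. Finally, we did not try to limit the size of the messages, and it would be interesting to obtain the same rate with short ones.

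\appendix

\section{Proofs for Section~\ref{sec:prelim}}

\subsubsection*{Proof of Lemma~\ref{lem:height}}

We first observe that if $v$ belongs to a subgraph of minimum degree at least $d$, then $h(v)\ge d+1$. Indeed, suppose that all the vertices of the subgraph lie in $V_j$, where $j\le d$. For every $a\le j$, each of them has at least $d\ge a$ neighbors in $V_j\subseteq V_{j+1-a}$. So they all lie in $V_{j+1}$.
\begin{enumerate}
\item Taking $a=j$ in Definition~\ref{def:height} shows that an agent of $V_{j+1}$ has at least $j$ neighbors. For regular graphs, equality follows from the observation.
\item For $b=1$, take $v$ itself. For $b\ge2$, the fact that $v\in V_{h(v)}$ gives $b-1$ neighbors in $V_{h(v)-b+1}$, and we add $v$.
\item This restates the fact that $v\notin V_{h(v)+1}$.
\item The claim is trivial if $v$ is isolated. Otherwise, the neighbors of $v$ induce a graph of chromatic number $\chi\ge(|\cN(v)|-1)/\beta$. By greedy coloring, this graph has a nonempty subgraph of minimum degree at least $\chi-1$. Adding $v$ gives a subgraph of minimum degree at least $\chi$, so $h(v)\ge\chi+1\ge|\cN(v)|/\beta$. In a unit disk graph, among any six neighbors of $v$ there are two that subtend an angle of at most $60^\circ$ at $v$, and these two are adjacent.\qed
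\end{enumerate}

\subsubsection*{Proof of Lemma~\ref{lem:ftrl}}

Let $\Psi_t$ be the minimum of $\ip{x'}{\sum_{s<t}g_s}+\psi(x')/\eta_k$ over $x'\in X_k$, which is attained at $x_t$. Write $a_i=x_{t+1}(i)/x_t(i)$ and $\theta_i=\eta_kx_t(i)g_t(i)\ge0$. The Bregman divergence of $\psi$ between $x_{t+1}$ and $x_t$ is $\sum_i(a_i-1-\ln a_i)$. The first-order optimality of $x_t$ therefore gives
\[
\Psi_{t+1}-\Psi_t\ge\frac1{\eta_k}\sum_i\left(\theta_ia_i+a_i-1-\ln a_i\right)
\ge\frac1{\eta_k}\sum_i\ln(1+\theta_i)
\ge\ip{x_t}{g_t}-\frac{\eta_k}2\sum_ix_t(i)^2g_t(i)^2.
\]
The second inequality minimizes each term over $a_i>0$, and the third uses $\ln(1+\theta)\ge\theta-\theta^2/2$ for $\theta\ge0$. To finish, sum over $t$, and use $\Psi_1\ge0$ and $\Psi_{n+1}\le\sum_t\ip x{g_t}+\psi(x)/\eta_k$.\qed

\end{document}
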